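# A Two-Needle Proof of the Maximum Principle for Two-Player Cooperative Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short, self-contained proof of Engwerda's necessary conditions for Pareto efficiency. The game has two players, a finite horizon, a free final state, piecewise continuous controls, and continuous data that are continuously differentiable in the state. The proof uses an integration by parts, Gronwall's inequality and two needle variations. The weight of the players is given explicitly by an infimum, so no maximum principle, multiplier rule or separation theorem is invoked.

**Keywords:** Pareto Efficiency, Cooperative Differential Games, Maximum Principle, Needle Variations.
**JEL codes:** C61, C71, C73.

## 1 Introduction

Two players agree on a joint open-loop control $u=(u_1,u_2)$ over a horizon $T<\infty$. Player $i$ wants a low value of

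$$J_i(u):=\int_0^T g_i(t,x(t),u(t))\,dt+h_i(x(T)),\qquad i=1,2,\tag{1}$$

where the state $x(t)\in\mathbb R^n$ obeys

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0.\tag{2}$$

Throughout, $f$, $g_i$, $\partial_xf$ and $\partial_xg_i$ are continuous on $\mathbb R^{1+n+m}$, and $h_i$ is continuously differentiable. A *control* is a piecewise continuous function from $[0,T]$ into a given set $U\subseteq\mathbb R^m$, normalized to be right-continuous on $[0,T)$ and left-continuous at $T$. It is *admissible* if (2) has a solution on all of $[0,T]$. An admissible control is *Pareto efficient* if no admissible control lowers one cost without raising the other.

Engwerda [4, Theorem 2.6] showed that every Pareto efficient control satisfies the maximum principle for some weighted sum $\alpha J_1+(1-\alpha)J_2$, although it need not minimize that sum. He takes $U=\mathbb R^m$ and also assumes differentiability in $u$. Conditions of this kind go back at least to Chang [2]. The proof in [4], like that of Hayek and Yilmaz [6], turns one cost into an endpoint constraint and quotes the maximum principle for constrained problems. The work is then done inside the quoted theorem.

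The simple proofs of that theorem by Korytowski [7] and by Dmitruk and Osmolovskii [3] follow another route (see also [1]). They differentiate the final state with respect to the widths of an arbitrary finite package of needles and apply a finite-dimensional multiplier rule. A compactness argument then makes the multipliers independent of the package. Closest to this note is the increment method of Rozonoer [10], as developed for inequality constraints by Gabasov and Kirillova [5] and presented by Mordukhovich [9, Section 6.3]. There, packages of needles generate a convex set, and the multipliers come from a separation theorem.¹

We show that for two players the increment method needs neither the general packages nor the convex set and its separation. Each player receives a costate of his own before any weight is chosen. Two needles then suffice, and the weight is determined by the lowest price, measured in $J_1$, at which a needle buys a unit reduction of $J_2$. The variation of the state is only bounded, never computed.

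The ingredients are classical. Identity (4) below is the increment formula in Krotov's form [8], and the infimum argument is the one-dimensional step in the usual proof of the Hahn–Banach theorem. Our contribution is the reduction of the whole proof to these two steps.

Section 2 contains the proof, and also obtains the sufficient conditions of [4] from the same identity. Section 3 treats more than two players, and Section 4 concludes.

¹ The accounts of [5], [8], [9] and [10] are given from memory. No result from them is used.

## 2 Necessary and Sufficient Conditions for Two Players

Fix an admissible control $\hat u$ with state $\hat x$. Let the row vector $\lambda_i$ be the continuous, piecewise continuously differentiable solution of the linear equation

$$\dot\lambda_i=-\partial_xg_i(t,\hat x,\hat u)-\lambda_i\,\partial_xf(t,\hat x,\hat u),\qquad \lambda_i(T)=h_i'(\hat x(T)).\tag{3}$$

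At a jump of $\hat u$, the symbol $\dot\lambda_i$ denotes the right-hand side of (3). Put

$$L_i(t,x,v):=g_i(t,x,v)+\lambda_i(t)f(t,x,v)+\dot\lambda_i(t)x,\qquad \ell_i(x):=h_i(x)-\lambda_i(T)x,$$

and write $J$, $L$, $\ell$ for the corresponding vectors in $\mathbb R^2$. Along any solution of (2) we have $\lambda_if+\dot\lambda_ix=\frac{d}{dt}(\lambda_ix)$. Hence, for every admissible $u$ with state $x$,

$$J(u)-J(\hat u)=\int_0^T\big[L(t,x,u)-L(t,\hat x,\hat u)\big]\,dt+\ell(x(T))-\ell(\hat x(T)).\tag{4}$$

In this notation (3) reads

$$\partial_xL(t,\hat x(t),\hat u(t))=0,\qquad \ell'(\hat x(T))=0.\tag{5}$$

Finally, let

$$D(t,v):=L(t,\hat x(t),v)-L(t,\hat x(t),\hat u(t)),\qquad S:=\{D(t,v)\mid 0\le t<T,\ v\in U\}\subseteq\mathbb R^2 .$$

The term $\dot\lambda_i\hat x$ cancels in $D$, and $D(\cdot,v)$ is right-continuous on $[0,T)$ and left-continuous at $T$.

**Lemma 2.1** *Let $p,q\in S$ and $a,b\ge0$. For small $\varepsilon>0$ there are admissible controls $u_\varepsilon$ such that*

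$$J(u_\varepsilon)-J(\hat u)=\varepsilon(ap+bq)+o(\varepsilon).$$

**Proof.** Write $p=D(s,v)$ and $q=D(\tau,w)$. By symmetry we may assume $s\le\tau$. Set

$$u_\varepsilon:=v\ \text{ on }[s,\,s+a\varepsilon),\qquad u_\varepsilon:=w\ \text{ on }[\tau+a\varepsilon,\,\tau+(a+b)\varepsilon),\qquad u_\varepsilon:=\hat u\ \text{ elsewhere}.$$

The two intervals (the needles) are disjoint, and lie in $[0,T)$ for small $\varepsilon$. Call their union $E$.

Let $R$ bound $|v|$, $|w|$ and $|\hat u|$. Let $M$ bound $|f|$ and $\|\partial_xf\|$ on the compact set

$$K:=\{(t,x,z)\mid 0\le t\le T,\ |x-\hat x(t)|\le1,\ |z|\le R\}.$$

Let $x_\varepsilon$ be the maximal solution of (2) for $u_\varepsilon$, and put $y:=x_\varepsilon-\hat x$. As long as $|y|\le1$, we have $|\dot y|\le M|y|+2M\mathbf 1_E$. Since $y(0)=0$, Gronwall's inequality gives

$$|y(t)|\le 2Me^{MT}(a+b)\,\varepsilon .$$

For small $\varepsilon$ this bound is below $1$. So $|y|$ never reaches $1$, the solution exists on $[0,T]$, and $y=O(\varepsilon)$ uniformly.

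Now insert $u_\varepsilon$ in (4).

- Outside $E$ the integrand is $L(t,\hat x+y,\hat u)-L(t,\hat x,\hat u)$. This is $o(\varepsilon)$ uniformly in $t$, by (5), the mean value theorem, and the uniform continuity of $\partial_xg_i+\lambda_i\partial_xf$ on $K$. By (5), the terminal term is also $o(\varepsilon)$.
- On the first needle the integrand is $D(t,v)+O(\varepsilon)$, because $\partial_xL$ is bounded on $K$. By right-continuity this is $p+o(1)$, uniformly on the needle. Likewise, the integrand is $q+o(1)$ on the second needle.

The needles have lengths $a\varepsilon$ and $b\varepsilon$, so the formula follows. □

**Theorem 2.2** ([4, Theorem 2.6]) *Let $\hat u$ be Pareto efficient for (1,2). Then there are $\alpha\in[0,1]$ and a continuous, piecewise continuously differentiable costate $\lambda$ such that, with $H(t,x,v,\lambda):=\alpha g_1(t,x,v)+(1-\alpha)g_2(t,x,v)+\lambda f(t,x,v)$,*

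$$H(t,\hat x(t),\hat u(t),\lambda(t))\le H(t,\hat x(t),v,\lambda(t))\quad\text{for all }t\in[0,T],\ v\in U,\tag{6}$$

$$\dot\lambda=-\partial_xH(t,\hat x,\hat u,\lambda),\qquad \lambda(T)=\alpha h_1'(\hat x(T))+(1-\alpha)h_2'(\hat x(T)),\tag{7}$$

$$\dot{\hat x}=f(t,\hat x,\hat u),\qquad \hat x(0)=x_0.\tag{8}$$

*With the conventions $\inf\emptyset=\infty$ and $1/\infty=0$, one may take*

$$\alpha=\frac1{1+\rho},\qquad \rho:=\inf\Big\{\frac{p_1}{|p_2|}\ \Big|\ p\in S,\ p_2<0\Big\}.\tag{9}$$

**Proof.** No admissible control lowers both costs. By Lemma 2.1, for all $p,q\in S$ and $\theta\ge0$,

$$q_2+\theta p_2<0\quad\Longrightarrow\quad q_1+\theta p_1\ge0.\tag{10}$$

The case $\theta=0$ shows that $\rho\ge0$, so (9) defines an $\alpha\in[0,1]$. We claim that

$$\alpha q_1+(1-\alpha)q_2\ge0\quad\text{for all }q\in S.\tag{11}$$

If $\rho=\infty$, then $\alpha=0$ and every $q_2$ is nonnegative, so (11) holds. If $\rho<\infty$, then (11) says that $q_1+\rho q_2\ge0$. For $q_2<0$ this holds by the definition of $\rho$. For $q_2\ge0$, take any $p\in S$ with $p_2<0$ and let $\theta$ decrease to $q_2/|p_2|$ in (10). This gives

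$$q_1+q_2\,\frac{p_1}{|p_2|}\ge0,$$

and taking the infimum over $p$ proves the claim.

Put $\lambda:=\alpha\lambda_1+(1-\alpha)\lambda_2$. Then (7) follows from (3), and (8) is the definition of $\hat x$. The right side of (6) minus the left side equals $\alpha D_1(t,v)+(1-\alpha)D_2(t,v)$. This is nonnegative for $t<T$ by (11), and for $t=T$ by left-continuity. □

**Remark 2.3** Taking limits from the left shows that, for $t>0$, (6) also holds with $\hat u(t-)$ in place of $\hat u(t)$. So it does not matter which one-sided limit is assigned to $\hat u$ at a jump. Some such convention is implicit in any statement of (6) for every $t$, since changing a control at one instant changes no cost. □

**Remark 2.4** Formula (9) gives the smallest possible weight. Indeed, for any weight $\beta\in[0,1]$, uniqueness in (7) forces the costate to be $\beta\lambda_1+(1-\beta)\lambda_2$. Then (6) gives $\beta p_1\ge(1-\beta)|p_2|$ for all $p\in S$ with $p_2<0$, whence $\beta\ge1/(1+\rho)$. Interchanging the players gives the largest weight, and by linearity every weight in between also satisfies (6,7). □

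Identity (4) also yields the sufficient conditions of Arrow type that are stated without proof in [4, Theorem 2.10].

**Theorem 2.5** *Let an admissible $\hat u$ satisfy (6–8) with $\alpha\in(0,1)$. Suppose that $H^0(t,x):=\min_{v\in U}H(t,x,v,\lambda(t))$ exists for all $(t,x)$, and that $H^0(t,\cdot)$ and $\alpha h_1+(1-\alpha)h_2$ are convex. Then $\hat u$ is Pareto efficient.*

**Proof.** By uniqueness in (7), $\lambda=\alpha\lambda_1+(1-\alpha)\lambda_2$. Hence $L^\alpha:=\alpha L_1+(1-\alpha)L_2=H+\dot\lambda x$. Fix $t$. The function $\varphi(x):=\min_vL^\alpha(t,x,v)$ is convex, and $\varphi(\hat x)=L^\alpha(t,\hat x,\hat u)$ by (6). For $z\in\mathbb R^n$ and $\sigma>0$,

$$\varphi(\hat x+z)-\varphi(\hat x)\ \ge\ \frac{\varphi(\hat x)-\varphi(\hat x-\sigma z)}{\sigma}\ \ge\ \frac{L^\alpha(t,\hat x,\hat u)-L^\alpha(t,\hat x-\sigma z,\hat u)}{\sigma}.$$

By (5), the last quotient tends to $0$ as $\sigma\downarrow0$. Thus $L^\alpha(t,x,v)\ge\varphi(x)\ge L^\alpha(t,\hat x,\hat u)$ for all $x$ and all $v\in U$. Also, the convex function $\alpha\ell_1+(1-\alpha)\ell_2$ is minimal at its stationary point $\hat x(T)$.

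By (4), $\hat u$ therefore minimizes $\alpha J_1+(1-\alpha)J_2$. A control that lowered one cost without raising the other would lower this sum, since both weights are positive. □

**Example 2.6** Let $T=1$, $\dot x=u_1$, $x_0=0$ and $\hat u=0$, with scalar state and controls. Define

$$k_1(z):=\sin z-\tfrac12\sin^2z,\qquad k_2(z):=-\sin z-\tfrac12\sin^2z.$$

For every $z$, either both numbers vanish or one of them is positive.

1. Take $g_i=0$ and $h_i=k_i$. Then $\hat u$ is Pareto efficient, $\lambda_1=1$, $\lambda_2=-1$ and $D(t,v)=(v_1,-v_1)$. Formula (9) gives $\alpha=\frac12$, which is the only possible weight. Yet $\hat u$ *maximizes* the weighted cost $-\frac12\sin^2x(1)$. So Theorem 2.2 cannot be proved by minimizing a weighted sum.
2. Take $g_i=k_i(u_1)$ and $h_i=0$. Then $D(t,v)=(k_1(v_1),k_2(v_1))$, so no single needle lowers both costs. The values $v_1=\pm\pi/2$, however, give two elements of $S$ with sum $(-1,-1)$, so no weight satisfies (11). Single needles therefore cannot replace the pairs in our argument. □

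## 3 The Case of More Than Two Players

With $N$ players we have no formula like (9), and we return to the classical separation argument. Identity (4) and the estimates are unchanged.

**Corollary 3.1** *Consider (1,2) with $N$ costs, under the assumptions of Section 1. Suppose that no admissible control strictly lowers every cost relative to the admissible control $\hat u$. Then there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and a costate $\lambda$ such that (6–8) hold with $H=\sum_i\alpha_ig_i+\lambda f$ and $\lambda(T)=\sum_i\alpha_ih_i'(\hat x(T))$.*

**Proof.** Define $S\subseteq\mathbb R^N$ as before. Given $t_1\le\dots\le t_k<T$, $v_j\in U$ and $a_j\ge0$, put $c_j:=a_1+\dots+a_j$ and $c_0:=0$. Use the value $v_j$ on the interval $[t_j+c_{j-1}\varepsilon,\,t_j+c_j\varepsilon)$. These intervals are disjoint, and the proof of Lemma 2.1 gives the cost increment $\varepsilon\sum_ja_jD(t_j,v_j)+o(\varepsilon)$. So the convex cone $C$ generated by $S$ misses the open negative orthant $O$.

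For disjoint nonempty convex sets $C,O\subseteq\mathbb R^N$, the separation theorem provides $\alpha\ne0$ with $\alpha\cdot c\ge\alpha\cdot z$ for all $c\in C$ and $z\in O$. Taking $c=0$ shows that every $\alpha_i\ge0$. Letting $z\to0$ shows that $\alpha\cdot c\ge0$ on $S$. Normalize $\alpha$, put $\lambda:=\sum_i\alpha_i\lambda_i$, and finish as in Theorem 2.2. □

## 4 Concluding Remarks

The proof of Theorem 2.2 consists of identity (4), the estimate in Lemma 2.1 and the infimum (9). Beyond calculus, it uses only Gronwall's inequality and the existence, uniqueness and continuation of solutions of differential equations. It needs no derivatives in the control and no structure on $U$.

The economy has two sources. Since the final state is free, every small needle variation is admissible, and nothing has to be corrected to meet a constraint. Since there are two players, the weight is a single number, and conditions on it need only be compared in pairs. The proofs in [1], [3] and [7] also cover equality constraints on the final state, which our argument does not. We have not treated infinite horizons or the mixed constraints of [4, Remark 2.8].
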